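# A Counting Proof of the Level-1 RLT Characterization of Linearizable QAPs

Claude

*Autonomous unpublished manuscript*

## Abstract

An instance of the quadratic assignment problem (qap) is linearizable if its objective agrees, at every assignment, with that of a linear assignment problem. A theorem of Waddell and Adams states that this happens exactly when the continuous relaxation of the level-1 reformulation-linearization technique (RLT) form, with the product variables unrestricted in sign, is bounded. We derive this theorem, for every size $n$ and all real costs, from one counting identity. The identity writes each unbounded direction of the feasible region as an explicit signed combination of the binary solutions. The proof needs no induction, base cases, change of coordinates, or selection of independent equations. The known descriptions of the affine hull of the binary solutions and, for $n\ge 3$, of its dimension follow as short consequences.

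## 1 Introduction

Given real costs $c_{k\ell}$ and $C_{ijk\ell}$, the qap of size $n$ is

$$
\text{P:}\quad \text{minimize}\left\{\sum_{k,\ell}c_{k\ell}x_{k\ell}+\sum_{i\ne k}\sum_{j\ne \ell}C_{ijk\ell}x_{ij}x_{k\ell}\;:\;x\in X,\ x\text{ binary}\right\},
$$

where

$$
X=\left\{x\ge 0:\ \sum_j x_{ij}=1\ \ \forall\, i,\quad \sum_i x_{ij}=1\ \ \forall\, j\right\}. \tag{1}
$$

Indices range over $\{1,\dots,n\}$ unless a restriction is shown. The problem goes back to the facility location model of Koopmans and Beckmann [10]. Following Bookhold [5], an instance is called *linearizable* if there are a scalar $\kappa$ and costs $\hat c_{k\ell}$ for which

$$
\sum_{k,\ell}c_{k\ell}x_{k\ell}+\sum_{i\ne k}\sum_{j\ne \ell}C_{ijk\ell}x_{ij}x_{k\ell}=\kappa+\sum_{k,\ell}\hat c_{k\ell}x_{k\ell}\qquad\forall\, x\in X,\ x\text{ binary}. \tag{2}
$$

Although P is NP-hard, such instances are no harder than linear assignment problems.

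Sufficient conditions for (2) appear in [5, 6]. Kabadi and Punnen [9] gave a necessary and sufficient condition that can be tested in $O(n^4)$ time, and they treated the Koopmans-Beckmann form in [12]. Adams and Waddell [2] showed that an instance is linearizable whenever a certain relaxation of the level-1 RLT form [1] is bounded. The converse, which is the difficult direction, is the main result of Waddell's dissertation [13, Theorem 3.4] and the subject of the later article [15]. The proof in [13] first constructs $2(n-1)^3+n(n-1)$ independent equations, and then shows by induction on $n$ that they imply every valid equation. The sizes $n=3,4,5$ are separate base cases, and $n=4$ alone takes thirteen combinations of twenty-four equations.

Another route to the converse passes through the affine hull of the qap polytope; the general link between linearizability and affine hulls is developed in [14]. This hull was determined by Padberg and Rijal [11]. Jünger and Kaibel [8] found a much shorter derivation by first transforming the polytope into an isomorphic one in a different space.

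The contribution of this paper is a direct proof of the converse in the original variables. Given a direction $d$ along which the relaxation contains a line, we treat $d$ as a cost array, weight each assignment by its cost, and add up the weighted binary solutions. A count shows that the sum is a combination of $d$ and a transposed copy of $d$, from which $d$ is recovered at once. The calculation is the same for every $n$.

The theorems proved here are known, and the count has relatives in algebraic combinatorics. Coefficient arrays with vanishing sums are in the spirit of the harmonic polynomials of Filmus and Lindzey [7]. Barvinok and Stephen [3] analyzed qap objectives through representations of the symmetric group, and in that language our identity is a case of Schur orthogonality. We verify it by hand and use none of that theory.

Section 2 states the relaxation and describes its directions. Section 3 proves the counting identity, and Section 4 deduces the characterization; these three sections contain the entire proof. Section 5 recovers the affine hull and its dimension, and Section 6 concludes.

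## 2 The Level-1 RLT and Its Directions

### 2.1 The Relaxed Level-1 Form

The level-1 RLT multiplies the constraints in (1) by each $x_{k\ell}$ and replaces the product $x_{ij}x_{k\ell}$ by a variable $y_{ijk\ell}$. It is convenient to store these variables in a full $n\times n\times n\times n$ array, taken from the vector space

$$
Y=\{\,y:\ y_{ijk\ell}=y_{k\ell ij}\ \ \forall\,(i,j,k,\ell),\quad y_{ijk\ell}=0\text{ if }i=k\text{ or }j=\ell\,\}.
$$

Put $C_{ijk\ell}=0$ if $i=k$ or $j=\ell$, and let $\langle\cdot,\cdot\rangle$ denote the sum of entrywise products. The linear program of interest is

$$
\text{R:}\quad\text{minimize}\quad \langle c,x\rangle+\langle C,y\rangle
$$

subject to $x\in X$, $y\in Y$, and

$$
\sum_j y_{ijk\ell}=x_{k\ell}\qquad\forall\,(i,k,\ell),\ i\ne k, \tag{3}
$$

$$
\sum_i y_{ijk\ell}=x_{k\ell}\qquad\forall\,(j,k,\ell),\ j\ne \ell. \tag{4}
$$

No sign restriction is placed on $y$. The entries $y_{ijk\ell}$ with $i<k$ and $j\neq\ell$ are coordinates on $Y$, and in these coordinates R is exactly Problem $\overline{\text{RLT1}}''$ of [13]. We call R *bounded* if its optimal value is finite.

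For a permutation $\pi$ of $\{1,\dots,n\}$, let $x^\pi_{ij}$ be $1$ if $\pi(i)=j$ and $0$ otherwise. Define $y^\pi\in Y$ by $y^\pi_{ijk\ell}=x^\pi_{ij}x^\pi_{k\ell}$ for $i\ne k$, $j\ne\ell$. Each *binary solution* $(x^\pi,y^\pi)$ is feasible to R, and its objective value is that of $x^\pi$ in P.

When $n=1$, we have $Y=\{0\}$, and every instance is both linearizable and bounded. We assume from now on that $n\ge2$.

### 2.2 Directions of the Feasible Region

Let

$$
D=\{\,d\in Y:\ (x,y)=(0,d)\text{ satisfies (3) and (4)}\,\}.
$$

By the definition of $Y$, an array $d\in Y$ lies in $D$ exactly when summing it over any one of its four indices, with the other three fixed, gives zero. We use two consequences.

1. *Complement rule.* In a sum of entries of $d\in D$, replacing the range of one index by its complement changes only the sign of the sum.
2. *Transposition.* If $d\in D$, then the array $d^*$ given by $d^*_{ijk\ell}=d_{i\ell kj}$ is also in $D$, and $d^{**}=d$.

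For the second, note that $d^*_{k\ell ij}=d_{kji\ell}=d_{i\ell kj}=d^*_{ijk\ell}$. The other conditions defining $D$ are plainly preserved.

## 3 Expressing Directions by Binary Solutions

Let $N_m=(n-m)!$ for $m\le n$, and let $N_m=0$ for $m>n$. Thus $N_m$ permutations take $m$ given distinct arguments to $m$ given distinct values. Set

$$
\alpha=N_2+2N_3+N_4,\qquad \beta=N_4,
$$

so that $\alpha>\beta\ge0$. For $d\in D$, define

$$
q_d(\pi)=\frac12\sum_{r,t}d_{r\,\pi(r)\,t\,\pi(t)}.
$$

**Lemma 1**

For every $d\in D$,

$$
\sum_\pi q_d(\pi)\,y^\pi=\alpha d+\beta d^*. \tag{5}
$$

**Proof**

Both sides lie in $Y$, so it is enough to compare the entries at a fixed $(i,j,k,\ell)$ with $i\ne k$, $j\ne\ell$. Write $I=\{i,k\}$ and $J=\{j,\ell\}$, and call $(i,j)$ and $(k,\ell)$ the *prescribed pairs*. The entry on the left is the sum of $q_d(\pi)$ over all $\pi$ with $\pi(i)=j$ and $\pi(k)=\ell$.

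In this sum, a term $\frac12d_{rstu}$ with $r\ne t$, $s\neq u$ appears once for each such $\pi$ that also has $\pi(r)=s$ and $\pi(t)=u$. It can appear only if each of the pairs $(r,s)$ and $(t,u)$ either is prescribed, or has its first member outside $I$ and its second outside $J$. We group the terms accordingly. The sums below may include entries with $r=t$ or $s=u$, as these are zero.

1. *Both pairs are prescribed.* Each term appears $N_2$ times, for a total of
$$
\tfrac12N_2\,(d_{ijk\ell}+d_{k\ell ij})=N_2\,d_{ijk\ell}.
$$

2. *Exactly one pair is prescribed.* Each term appears $N_3$ times. Using $d_{rstu}=d_{turs}$, and then the complement rule twice, the total is
$$
N_3\sum_{t\notin I,\ u\notin J}(d_{ijtu}+d_{k\ell tu})=N_3\sum_{t\in I,\ u\in J}(d_{ijtu}+d_{k\ell tu})=2N_3\,d_{ijk\ell}.
$$

3. *Neither pair is prescribed.* Each term appears $N_4$ times. Using the complement rule four times, the total is
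$$
\tfrac12N_4\sum_{r,t\notin I}\ \sum_{s,u\notin J}d_{rstu}=\tfrac12N_4\sum_{r,t\in I}\ \sum_{s,u\in J}d_{rstu}=N_4\,(d_{ijk\ell}+d_{i\ell kj}).
$$

The three totals add up to $\alpha d_{ijk\ell}+\beta d^*_{ijk\ell}$. $\square$

The count needs no adjustment for $n=2$ or $n=3$. A group that would require more than $n$ distinct arguments has no nonzero terms, and its factor $N_m$ is zero.

**Lemma 2**

For every $d\in D$, the weights

$$
w_\pi=\frac{\alpha\,q_d(\pi)-\beta\,q_{d^*}(\pi)}{\alpha^2-\beta^2}
$$

satisfy

$$
\sum_\pi w_\pi y^\pi=d,\qquad \sum_\pi w_\pi x^\pi=0,\qquad \sum_\pi w_\pi=0. \tag{6}
$$

**Proof**

Apply (5) to $d$ and to $d^*$. Since $\alpha(\alpha d+\beta d^*)-\beta(\alpha d^*+\beta d)=(\alpha^2-\beta^2)d$, the first equation follows.

Let $x=\sum_\pi w_\pi x^\pi$. Equations (3) are homogeneous and hold at every binary solution, so they hold at $(x,d)$. Their left sides vanish because $d\in D$, and hence $x=0$. Finally, $\sum_\pi w_\pi$ is the sum of any row of $x$. $\square$

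**Example 1**

Let $n=3$ and $d_{ijk\ell}=A_{ik}A_{j\ell}$, where $A$ is skew symmetric with $A_{12}=A_{23}=A_{31}=1$. Then $d\in D$, $\alpha=3$, $\beta=0$, and $q_d(\pi)=3\,\mathrm{sgn}(\pi)$, so that $w_\pi=\mathrm{sgn}(\pi)$. These are the six multipliers used for the base case $n=3$ in [13, Section 3.7].

## 4 Characterization of the Linearizable Instances

The equivalence of statements 1 and 2 below is Theorem 3.4 of [13]. Statement 4 is the dual condition of [13, Lemma 3.4].

**Theorem 1**

For any instance of Problem P, the following are equivalent.

1. The instance is linearizable.
2. Problem R is bounded.
3. $\langle C,d\rangle=0$ for all $d\in D$.
4. There are scalars $u_{ik\ell}$ $(i\ne k)$ and $v_{jk\ell}$ $(j\ne\ell)$ such that
$$
C_{ijk\ell}+C_{k\ell ij}=u_{ik\ell}+v_{jk\ell}+u_{kij}+v_{\ell ij}\qquad\forall\,(i,j,k,\ell),\ i<k,\ j\ne\ell.
$$

**Proof**

$(1\Rightarrow3)$ By (2), we have $\langle C,y^\pi\rangle=\kappa+\langle\hat c-c,x^\pi\rangle$ for every $\pi$. Given $d\in D$, multiply these equations by the weights of Lemma 2 and add. By (6), the result is $\langle C,d\rangle=0$.

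$(2\Rightarrow3)$ Given $d\in D$ and any $\pi$, the point $(x^\pi,y^\pi+\tau d)$ is feasible to R for all real $\tau$. The objective is bounded below on this line only if $\langle C,d\rangle=0$.

$(3\Rightarrow4)$ The left sides of (3) and (4) are linear forms on $Y$ whose common kernel is $D$. A linear form vanishing on this kernel is a linear combination of them. Hence there are $u$ and $v$ with

$$
\langle C,y\rangle=\sum_{i\ne k}\sum_\ell u_{ik\ell}\sum_jy_{ijk\ell}+\sum_{j\ne\ell}\sum_k v_{jk\ell}\sum_iy_{ijk\ell}\qquad\forall\,y\in Y. \tag{7}
$$

Comparing coefficients of the coordinates $y_{ijk\ell}=y_{k\ell ij}$ shows that (7) is the same as statement 4.

$(4\Rightarrow1\text{ and }2)$ By (3), (4), and (7), the objective of R equals $\langle\hat c,x\rangle$ at every feasible point, where

$$
\hat c_{k\ell}=c_{k\ell}+\sum_{i\ne k}u_{ik\ell}+\sum_{j\ne\ell}v_{jk\ell}.
$$

At the binary solutions, this gives (2) with $\kappa=0$. Since R is feasible and $X$ is a bounded set, R is bounded. $\square$

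Only the implication $1\Rightarrow3$ uses Section 3. The others are standard linear algebra, and the last is the argument of [2].

## 5 Affine Hull and Dimension of the Level-1 RLT

In [13], the characterization is reached through a description of all valid equations, which also yields a dimension formula (Theorems 3.3 and 3.5 there; see also [8, 11]). We did not need this description, but Lemma 2 gives it with little further work. Let $H$ be the set of pairs $(x,y)$, with $y\in Y$, that satisfy (3), (4), and the equations in (1). No inequalities are imposed.

**Theorem 2**

The set $H$ is the affine hull of the binary solutions. Consequently, every linear equation that holds at all binary solutions is, on $\mathbb R^{n\times n}\times Y$, a linear combination of (3), (4), and the equations in (1).

**Proof**

The affine space $H$ contains all binary solutions. For the reverse inclusion, we use Birkhoff's theorem [4] that $X$ is the convex hull of the matrices $x^\pi$. Since $X$ contains a matrix with all entries positive, its affine hull consists of all matrices with row and column sums $1$.

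Given $(x,y)\in H$, we may therefore write $x=\sum_\pi\lambda_\pi x^\pi$ with $\sum_\pi\lambda_\pi=1$. Then $d=y-\sum_\pi\lambda_\pi y^\pi$ lies in $D$. With the weights of Lemma 2,

$$
(x,y)=\sum_\pi(\lambda_\pi+w_\pi)(x^\pi,y^\pi)\qquad\text{and}\qquad\sum_\pi(\lambda_\pi+w_\pi)=1.
$$

The second claim follows because an equation that holds at all solutions of a consistent linear system is a linear combination of the equations of that system. $\square$

**Theorem 3**

For $n\ge3$, every subset of $H$ that contains the binary solutions has dimension

$$
n+\frac{(n-1)^2(n-2)^2}{2}.
$$

This applies to the convex hull of the binary solutions, and to the feasible region of R with or without the restrictions $y\ge0$.

**Proof**

By Theorem 2, each such set has affine hull $H$. The map $(x,y)\mapsto x$ takes $H$ onto the matrices with row and column sums $1$, and its fibers are translates of $D$. Thus $\dim H=(n-1)^2+\dim D$.

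Let $W_+$ and $W_-$ be the spaces of symmetric and of skew symmetric $n\times n$ matrices, respectively, with zero diagonal and zero row sums. A dependence among the $n$ row sum equations is a vector $a$ with $a_i\pm a_k=0$ for all $i\ne k$. The plus sign forces $a=0$, because $n\ge3$, and the minus sign says that $a$ is constant. With $p=(n-1)(n-2)/2$, we obtain

$$
\dim W_+=\binom n2-n=p-1,\qquad \dim W_-=\binom n2-(n-1)=p.
$$

The space $D$ is the direct sum of its subspaces $D_\pm=\{d\in D:d^*=\pm d\}$. An array lies in $D_\pm$ exactly when it belongs to $W_\pm$ both as a matrix in $(i,k)$, for each fixed $(j,\ell)$, and as a matrix in $(j,\ell)$, for each fixed $(i,k)$. That is, $D_\pm=W_\pm\otimes W_\pm$. Therefore

$$
\dim H=(n-1)^2+(p-1)^2+p^2=2p^2+n. \qquad\square
$$

## 6 Conclusions

Boundedness of Problem R says that the quadratic costs are orthogonal to the space $D$. Linearizability says that they are orthogonal to the $y$ parts of those signed combinations of binary solutions whose $x$ parts cancel. Identity (5) shows that these two spaces coincide, and it supplies the required combination in closed form. It thereby replaces the independent subsystem, the induction, and the base cases of [13]. The particular independent subsystem built in [13] is not reproduced here, and it remains useful when a formulation without redundant equations is wanted.
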